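# A COUNTING AUCTIONEER FOR RESOURCE ALLOCATION IN INTEGRATED-SERVICES NETWORKS

Claude

*Autonomous unpublished manuscript*

We study the market that Thomas, Teneketzis, and MacKie-Mason proposed for allocating the resources of a connection-oriented network. Agents are price takers, utilities are continuous and strictly concave, and the resource bundles that deliver a given Quality of Service form a compact, strictly convex set. After each price announcement the auctioneer learns only a label: the name of one overloaded resource, or the fact that there is none. We show that it suffices to count the labels and use ratios of the counts as prices. The resulting feasible allocations approach the optimal set, whichever overloaded resource is named.

For rates, suppose that total utility is at most one, that the excess demand has a known concave modulus of continuity $\omega(t)\ge 8t$, and that $T$ exceeds a threshold depending only on $\omega$. If $\omega$ measures absolute and relative price changes together, $T$ announcements yield a feasible allocation with welfare loss $O(\omega(\ln T/T)\ln T)$. If it measures absolute changes alone, a randomized variant has expected loss $O(\omega(1/T))$. The constants do not depend on the network. The second order is best possible with $256T^2$ or more resources, and an inverse-polynomial loss is unavoidable already with $O(\ln^2T)$ resources.

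## 1. INTRODUCTION

A network that sells connections with Quality of Service (QoS) guarantees must decide how many to admit, and how much bandwidth and buffer space to reserve for each, without knowing its users' preferences. Prices allow these decisions to be delegated. A procedure for finding the prices should: (i) require little feedback from the network; (ii) end with demands that fit the capacities; (iii) lose little welfare; and (iv) take few iterations, even when there are many resources.

Thomas, Teneketzis, and MacKie-Mason (2002), henceforth TTM, formulated a general market of this kind. Their main result, Theorem 4.1, states that the simplicial algorithm of Scarf (1973) comes arbitrarily close to an optimal allocation in finitely many steps. That algorithm consults the market only through an integer label, which is the index of the first overloaded resource, or zero if there is none. The theorem gives no rate. With $d$ resources and a grid of mesh $h$, its proof bounds the number of steps only by the number of cells, which is of order $h^{-d}$. For general fixed-point problems, exponential dependence on the dimension cannot be avoided (Hirsch et al. 1989).

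Faster methods either use richer feedback or restrict the market.

The first group reads the numerical excess demand. It includes dual gradient methods (Low and Lapsley 1999, Beck et al. 2014) and cutting-plane methods (Paes Leme and Wong 2020). For example, Vorontsova et al. (2021) reach accuracy $\epsilon$ in $O(d^2\ln(1/\epsilon))$ iterations, each of which reads $d$ real numbers.

The second group compresses the gradient. Magnússon et al. (2018) show that $d+1$ possible messages suffice, provided that the transmitted direction makes an angle with the gradient bounded away from a right angle. A label has no such property, because the named resource may be barely overloaded while others are far from balance. Sign methods (Bernstein et al. 2018, Anikin et al. 2026) need no magnitudes, but they read all $d$ signs.

Finally, ascending auctions (Kelso and Crawford 1982) need very little feedback, but they rely on the goods being substitutes. The links of a route are complements. We know of no earlier polynomial bound for TTM's market under label feedback.

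This paper makes three contributions:

1. We give a price rule that converges under TTM's assumptions even when the label names an *arbitrary* overloaded resource.
2. We bound its loss in terms of a modulus of continuity of the excess demand, with no other dependence on the network. For total utility at most one and a linear modulus $\beta t$, loss $\epsilon$ and exact feasibility take $O((\beta/\epsilon)\ln^2(\beta/\epsilon))$ labels.
3. We prove lower bounds. In large networks they match our rates up to logarithmic factors, and they match a randomized variant up to a constant when the modulus refers to absolute price changes. They also exclude every bound polynomial in $d$ and $\ln(1/\epsilon)$.

Several ingredients have precedents. Empirical frequencies drive fictitious play (Brown 1951), and our step sizes resemble those of Frank and Wolfe (1956). The perceptron (Novikoff 1962) also accepts any violated constraint. Additive increase with multiplicative decrease is a classical rule for transmission rates (Chiu and Jain 1989). Our passage from an average to a single iterate adapts the suffix-averaging argument of Shamir and Zhang (2013). The first lower bound is related to sparsity bounds for the Frank–Wolfe method (Jaggi 2013). The second uses the familiar device of a chain of hidden random vectors (see Carmon et al. 2020).

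We state the model in §2, analyze the auctioneer in §3, and give the lower bounds in §4. Section 5 discusses limitations. Supporting proofs are in the appendices.

## 2. PROBLEM FORMULATION

The network has $L$ links with $K$ types of resources on each. We index the $d=LK$ resources by $m$ and choose units in which every capacity equals one.

User $i$ requests $x^i_j$ connections of type $j$, where $x^i\in\mathbf X^i=[0,B]^{M_i}$. Preferences are quasilinear, with utility $u_i(x^i)$ and $u_i(0)=0$. Each type has a fixed route. The resource vectors that guarantee its QoS form a nonempty set $\mathbf F^{ij}\subset\mathbb R^d_+$, which lies in the coordinate subspace of the resources on that route.

ASSUMPTION (A1). *Every $u_i$ is continuous and strictly concave.*

ASSUMPTION (A2). *Every $\mathbf F^{ij}$ is compact, and is strictly convex within its coordinate subspace. A single point is allowed.*

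These are TTM's assumptions without differentiability and local nonsatiation. The welfare problem is

$$W^*=\max\Big\{\sum_i u_i(x^i):\ x^i\in\mathbf X^i,\ r^{ij}\in\mathbf F^{ij},\ \sum_{i,j}x^i_jr^{ij}\le\mathbf 1\Big\}.\tag{MAX}$$

The maximum exists by compactness, and $0\le W^*\le U$, where $U=\sum_i\max u_i$.

At resource prices $\lambda\in(0,\infty)^d$, the service providers choose the bundle $r^{ij}(\lambda)$ that minimizes $\lambda\cdot r$ on $\mathbf F^{ij}$, and they charge its cost $p^i_j(\lambda)$. User $i$ chooses the request $x^i(\lambda)$ that maximizes $u_i(x^i)-p^i(\lambda)\cdot x^i$. Both choices are unique. Write

$$z(\lambda)=\sum_{i,j}x^i_j(\lambda)r^{ij}(\lambda)-\mathbf 1,\qquad W(\lambda)=\sum_iu_i(x^i(\lambda)).$$

We call $\lambda$ *feasible* if $z(\lambda)\le0$. Its *loss* is then $\ell(\lambda)=W^*-W(\lambda)\ge0$. The *label* of a feasible vector is $0$. The label of any other vector is some $m$ with $z_m(\lambda)>0$. The auctioneer observes only labels.

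Rescaling $\lambda$ does not change $r^{ij}(\lambda)$, so $z$ need not have a limit at prices that vanish along a whole route. We therefore measure relative as well as absolute price changes:

$$\Delta(\lambda,\mu)=\max_m|\ln(\lambda_m/\mu_m)|,\qquad \rho(\lambda,\mu)=\|\lambda-\mu\|_1+\Delta(\lambda,\mu)/d.$$

DEFINITION 2.1. A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(t)\ge8t$. A market *has modulus* $\omega$ if $U\le1$ and

$$\|z(\lambda)-z(\mu)\|_\infty\le\omega(\rho(\lambda,\mu))\quad\text{for all }\lambda,\mu\in(0,2]^d.$$

The modulus is *additive* if this holds with $\|\lambda-\mu\|_1$ in place of $\rho(\lambda,\mu)$.

Having a modulus is not a further restriction, as Appendix A shows.

PROPOSITION 2.1. *For every $A>0$, the function $z$ is bounded and uniformly continuous with respect to $\Delta$ on $(0,A]^d$. Hence every market has a modulus once the unit of money is chosen so that $U\le1$.*

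An additive modulus exists, for instance, when the sets $\mathbf F^{ij}$ are points. It can then be taken linear if the utilities are strongly concave.

Concavity gives $\omega(at)\le a\,\omega(t)$ for $a\ge1$. Let $D_\omega$ be the least positive integer with $\omega(2/D_\omega)\le1/2$. Then $D_\omega\ge32$, and minimality gives $\omega(4/D_\omega)>1/2$. Consequently

$$D_\omega\le8S\,\omega(1/S)\quad\text{for all }S\ge D_\omega.\tag{1}$$

## 3. THE COUNTING AUCTIONEER

### 3.1. Description of the Procedure

The auctioneer fixes a positive integer $D$ and keeps counters $n=(n_0,n_1,\dots,n_d)$. Initially $n_0=D$ and $n_1=\dots=n_d=D/d$. The counting procedure **(CP)** is:

1. Announce the prices $\lambda_m=n_m/n_0$, $m=1,\dots,d$.
2. Receive a label $\nu\in\{0,\dots,d\}$.
3. Add one to $n_\nu$ and return to Step 1.

TTM associate the prices $q_m/q_0$ with a point $q$ of Scarf's simplex. Apart from the initial counts, (CP) takes $q$ to be the empirical distribution of the labels.

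A step with $\nu\ne0$ is a *raise*, and it adds $1/n_0$ to one price. A step with $\nu=0$ is a *cut*, and it multiplies all prices by $n_0/(n_0+1)$. We denote the successive feasible announcements by $\lambda^0,\lambda^1,\dots$. Thus $\lambda^s$ is announced when $n_0=D+s$.

A variant, **(CP′)**, is given a budget $T\ge30D$ and runs (CP) in epochs. Epoch $k=0,1,\dots$ begins with $n_0=D_k=2^kD$. It ends when $n_0$ reaches $4D_k$. All counters are then halved, which leaves the prices unchanged. The last epoch is the largest $k$ with $30D_k\le T$. The output is a uniformly random feasible announcement of that epoch.

### 3.2. Analysis of the Procedure

**3.2.1. Preliminaries.** Define the dual function

$$g(\mu)=\max_{x^i\in\mathbf X^i,\ r^{ij}\in\mathbf F^{ij}}\Big[\sum_iu_i(x^i)+\mu\cdot\Big(\mathbf 1-\sum_{i,j}x^i_jr^{ij}\Big)\Big].$$

The market's response to $\mu$ attains this maximum, so

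$$g(\mu)\ge W(\lambda)-\mu\cdot z(\lambda),\quad\text{with equality when }\mu=\lambda.\tag{2}$$

Substituting a solution of (MAX), or $x=0$, gives the lower bounds in

$$\max\{W^*,\|\mu\|_1\}\le g(\mu)\le U+\|\mu\|_1.\tag{3}$$

The upper bound holds because resource use is nonnegative.

By (2) and (3), $\lambda\cdot(z(\lambda)+\mathbf 1)\le U$. An overloaded resource therefore has price at most $U$. It follows that only finitely many raises occur between cuts, and that all announcements lie in $(0,U+1]^d$.

Our potential function is

$$\Phi(n)=n_0\,\big(g(\lambda)-W^*\big)\ge0.$$

The *error* of a step from $\lambda$ to $\lambda'$ is $\|z(\lambda')-z(\lambda)\|_\infty$ for a raise, and $\|\lambda\|_1\|z(\lambda')-z(\lambda)\|_\infty$ for a cut. For $s\ge1$, let $e_s$ be the total error of the steps from $\lambda^{s-1}$ to $\lambda^s$. Let $e_0$ be the initial value of $\Phi$ plus the total error of the steps before $\lambda^0$.

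The next three propositions are proved in Appendix B.

PROPOSITION 3.1. *A raise increases $\Phi$ by at most its error. A cut at $\lambda$ increases $\Phi$ by at most its error minus $\ell(\lambda)$.*

PROPOSITION 3.2. *Under (CP), for all $S\ge1$ and $s\ge0$,*

$$\sum_{\tau=0}^{S-1}\ell(\lambda^\tau)\le\sum_{\tau=0}^{S}e_\tau,\qquad\quad \ell(\lambda^s)\le e_{s+1}+\sum_{\tau=0}^{s}\frac{e_\tau}{s+1-\tau}.\tag{4}$$

PROPOSITION 3.3. *If $U\le1$ and no raise has error above $1/2$, then $\|\lambda\|_1\le3$ throughout (CP) and (CP′).*

**3.2.2. Convergence of the Counting Procedure.** We can now state our main result.

THEOREM 3.1. *Assume (A1) and (A2), and let each nonzero label be an arbitrary overloaded resource.*

*(i) For every $D\ge1$, procedure (CP) satisfies $\ell(\lambda^s)\to0$. The distance from $(x(\lambda^s),r(\lambda^s))$ to the solution set of (MAX) also tends to zero.*

*(ii) Let the market have modulus $\omega$, and let $D=D_\omega$ and $S\ge D$. Then $\lambda^0,\dots,\lambda^S$ are among the first $7S$ announcements of (CP). The average loss of $\lambda^0,\dots,\lambda^{S-1}$ is at most $52\,\omega(\ln S/S)$. From $\omega$ and the labels alone, the auctioneer can deterministically select one of these vectors whose loss is at most*

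$$104\,\omega\Big(\frac{\ln S}{S}\Big)\ln S.$$

*(iii) Let the market have additive modulus $\omega$, and let $D=D_\omega$ and $T\ge30D$. Then (CP′) makes at most $T$ announcements. Its output is always feasible and has expected loss at most $1560\,\omega(1/T)$.*

PROOF. In each part we bound the total error and then apply the propositions.

(i) Let $\omega_0(\theta)$ be the supremum of $\|z(\lambda)-z(\mu)\|_\infty$ over pairs in $(0,U+1]^d$ with $\Delta(\lambda,\mu)\le\theta$. By Proposition 2.1, it is bounded and tends to zero with $\theta$.

Before $\lambda^s$, each resource is raised at most $(U+1)(D+s)$ times. For $k\ge1$, its $(k+1)$st raise has error at most $\omega_0(1/k)$. The $k$th cut has error at most $d(U+1)\omega_0(1/k)$. Hence $e_0+\dots+e_s=o(s)$. By Proposition 3.1 this sum bounds $(D+s)(g(\lambda^s)-W^*)$, so $g(\lambda^s)\to W^*$.

Fix $\theta>0$, and put $\lambda=\lambda^s$ and $\mu=e^{-\theta}\lambda$. From (2) and (3),

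$$g(\lambda)\ge g(\mu)-(\lambda-\mu)\cdot z(\mu)\ge W^*-(1-e^{-\theta})\,\lambda\cdot z(\mu).$$

Therefore

$$\ell(\lambda)\le g(\lambda)-W(\lambda)=-\lambda\cdot z(\lambda)\le\frac{g(\lambda)-W^*}{1-e^{-\theta}}+d(U+1)\,\omega_0(\theta).$$

Letting $s\to\infty$ and then $\theta\to0$ proves that the losses vanish. The allocations lie in the compact feasible set of (MAX), and by continuity each of their limit points is optimal. This proves (i).

(ii) A raise of resource $m$ has $\rho$-length

$$\frac1{n_0}+\frac1d\ln\Big(1+\frac1{n_m}\Big)\le\frac2D.\tag{5}$$

Its error is thus at most $1/2$, and Proposition 3.3 gives $\sum_{m\ge1}n_m\le3n_0$. At most $3(D+S)-D\le5S$ raises precede $\lambda^S$. So $\lambda^S$ is reached in at most $6S$ steps.

We now add up the $\rho$-lengths of these steps.

- The $k$th raise occurs with $n_0\ge k/3$, so the first terms in (5) total at most $3(1+\ln(5S))$.
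- The second terms telescope to $d^{-1}\sum_{m\ge1}\ln(dn_m/D)$. By concavity of the logarithm, this is at most $\ln(6S)$.
- A cut has length at most $3/(n_0+1)+\ln(1+1/n_0)\le4\ln(1+1/n_0)$. The cuts therefore total at most $4\ln(2S)$.

Since $S\ge32$, the whole length is at most $12\ln S$.

Define $\hat e_\tau$ like $e_\tau$, with the error of each step replaced by $3\omega$ of its length, and the initial potential replaced by $2D$. Then $e_\tau\le\hat e_\tau$, and the auctioneer can compute $\hat e_\tau$. Jensen's inequality and (1) give

$$\sum_{\tau=0}^S\hat e_\tau\le2D+18S\,\omega\Big(\frac{2\ln S}S\Big)\le52S\,\omega\Big(\frac{\ln S}S\Big).\tag{6}$$

The bound on the average now follows from (4).

For the selection, the auctioneer computes

$$\hat\ell_s=\hat e_{s+1}+\sum_{\tau=0}^s\frac{\hat e_\tau}{s+1-\tau},\qquad 0\le s<S,$$

and chooses an index that minimizes it. By (4), $\ell(\lambda^s)\le\hat\ell_s$. In $\sum_s\hat\ell_s$, each $\hat e_\tau$ has coefficient at most $2+\ln S\le2\ln S$. Together with (6), this proves (ii).

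(iii) In epoch $k$ a raise has error at most $\omega(1/D_k)\le1/2$, so Proposition 3.3 applies. The epoch has at most $12D_k$ raises and exactly $3D_k$ cuts. Each cut has error at most $3\omega(3/D_k)\le9\omega(1/D_k)$. The total error of the epoch is therefore at most $39a_k$, where $a_k=D_k\,\omega(1/D_k)$ is nondecreasing in $k$.

By (1) and (3), initially $\Phi\le2D\le16a_0$. Halving the counters halves $\Phi$. Proposition 3.1 and induction then show that $\Phi\le39a_k$ at the start of epoch $k$. Since $\Phi\ge0$, the losses in that epoch sum to at most $78a_k$. Their average is at most $26\,\omega(1/D_k)$.

Epochs $0,\dots,k$ use at most $30D_k$ announcements, and the last epoch has $D_k>T/60$. This proves (iii). □

For $\omega(t)=\beta t$ and $0<\epsilon\le1$, part (ii) reaches loss $\epsilon$ in $O((\beta/\epsilon)\ln^2(\beta/\epsilon))$ announcements. When this modulus is additive, part (iii) reaches expected loss $\epsilon$ in $O(\beta/\epsilon)$ announcements.

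## 4. LIMITS ON EVERY AUCTIONEER

We now allow any auctioneer, deterministic or randomized, that makes at most $T$ nonnegative price announcements and then outputs a price vector. It may know everything except the utilities. We say that it *misses accuracy* $\epsilon$ on a market if, with probability at least $1/2$, its output is infeasible or has loss at least $\epsilon$. In the markets constructed below the sets $\mathbf F^{ij}$ are points, so the responses are unique even at zero prices.

THEOREM 4.1. *Let $\omega$ be a modulus, $T\ge D_\omega$, and $d\ge256T^2$. Every auctioneer misses accuracy $\omega(1/T)/512$ on some market with $d$ resources that satisfies (A1) and (A2) and has additive modulus $\omega$. This remains true if labels are replaced by any feedback with $d+1$ possible values per announcement.*

Thus the order in Theorem 3.1(iii) is optimal for every modulus, among bounds that do not depend on $d$. The deterministic bound in Theorem 3.1(ii) is within a factor $O(\ln^2T)$ of optimal in the same sense.

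For small networks one might still hope for a rate like that of the ellipsoid method. The next theorem excludes this.

THEOREM 4.2. *There is an absolute constant $C$ with the following property. Let $T\ge2$ and $d\ge C\ln^2T$, and let each nonzero label be the first overloaded resource, as in TTM. Every auctioneer misses accuracy $T^{-C}$ on some market with $d$ resources that satisfies (A1) and (A2) and has additive modulus $8t$.*

The proofs are in Appendices C and D, respectively.

## 5. CONCLUSIONS AND REFLECTIONS

The labels that drive Scarf's algorithm support a much simpler procedure, whose rate is nearly optimal in large networks. Four points limit the scope of this conclusion.

(1) Convergence requires no knowledge of the market. The rates require a bound on total utility and a modulus. The size of the network enters the bounds only through these data, but the modulus can itself grow with the network.

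(2) Our optimality statements concern label feedback. An auctioneer who reads numerical excess demands can use fewer iterations.

(3) As in TTM, agents are price takers with quasilinear preferences, and no trade occurs during price adjustment. Intermediate announcements may be infeasible.

(4) We do not know whether a deterministic auctioneer can avoid the logarithmic factors. Nor have we determined the best exponent in Theorem 4.2.

## APPENDIX A

### Proof of Proposition 2.1

The bundle $r^{ij}(\lambda)$ depends only on the prices along its route, normalized to sum to one. By (A2), the minimizer is unique at every point of that closed simplex. By the maximum theorem it is continuous there, hence uniformly continuous. If $\Delta(\lambda,\mu)\le\theta$, corresponding normalized prices differ by a factor of at most $e^{2\theta}$. So $r^{ij}$ is uniformly continuous with respect to $\Delta$.

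The costs $p^i_j$ are continuous on the compact box $[0,A]^d$. By (A1) and the maximum theorem, so are the requests $x^i$. Also, $\Delta(\lambda,\mu)\le\theta$ implies $\|\lambda-\mu\|_\infty\le A(e^\theta-1)$. Thus $z+\mathbf 1$ is a finite sum of products of bounded functions that are uniformly continuous with respect to $\Delta$.

Since $\Delta\le d\rho$, the modulus of continuity of $z$ with respect to $\rho$ on $(0,2]^d$ is bounded and tends to zero at zero. Its least concave majorant has the same properties. Adding $8t$ gives a modulus. □

## APPENDIX B

### Proof of Proposition 3.1

Let counters $n,n'$ give prices $\lambda,\lambda'$. Multiplying (2), with $\mu=\lambda'$, by $n_0'$ and subtracting $n_0$ times its equality case yields

$$\Phi(n')\ge\Phi(n)+(n'_0-n_0)\big(W(\lambda)-W^*\big)-\sum_{m\ge1}(n'_m-n_m)z_m(\lambda).\tag{B.1}$$

Now let $n\to n'$ be one step, and apply (B.1) with $n$ and $n'$ exchanged. For a raise of resource $m$ we have $z_m(\lambda)>0$, so

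$$\Phi(n')-\Phi(n)\le-z_m(\lambda')\le z_m(\lambda)-z_m(\lambda').$$

For a cut,

$$\Phi(n')-\Phi(n)\le W(\lambda')-W^*\le-\ell(\lambda)+\lambda\cdot\big(z(\lambda')-z(\lambda)\big).\tag{B.2}$$

The last inequality holds because (2) gives $W(\lambda')-\lambda\cdot z(\lambda')\le W(\lambda)-\lambda\cdot z(\lambda)$. □

### Proof of Proposition 3.2

Write $\Phi_s$ and $\ell_s$ for the potential and the loss at $\lambda^s$. Proposition 3.1 gives

$$\Phi_0\le e_0,\qquad\Phi_{\tau+1}\le\Phi_\tau-\ell_\tau+e_{\tau+1}.\tag{B.3}$$

Summing and using $\Phi_S\ge0$ proves the first inequality.

For the second, fix $s$ and put

$$c_\tau=\frac{\Phi_\tau-\Phi_{s+1}}{s+1-\tau},\qquad0\le\tau\le s.$$

The counters never decrease, and $z(\lambda^\tau)\le0$. Hence (B.1), applied to $\lambda^\tau$ and $\lambda^{s+1}$, gives $c_\tau\le\ell_\tau$. For $\tau<s$, (B.3) then gives

$$(s-\tau)c_{\tau+1}\le(s+1-\tau)c_\tau-\ell_\tau+e_{\tau+1}\le(s-\tau)c_\tau+e_{\tau+1}.$$

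Also $c_0\le e_0/(s+1)$. It follows that $c_s\le\sum_{\tau\le s}e_\tau/(s+1-\tau)$. Finally, $\ell_s\le c_s+e_{s+1}$ by (B.3). □

### Proof of Proposition 3.3

Consider the inequality

$$n_0\,g(\lambda)-\tfrac12\sum_{m\ge1}n_m\le\tfrac32n_0.$$

It holds initially by (3). A raise preserves it, because $n_0g(\lambda)$ increases by at most $1/2$. A cut preserves it, because by (B.2) $n_0g(\lambda)$ increases by at most $W(\lambda')\le1$. Halving preserves it by homogeneity. Dividing by $n_0$ and using $g(\lambda)\ge\|\lambda\|_1$ gives $\|\lambda\|_1\le3$. □

## APPENDIX C

### Proof of Theorem 4.1

Put $k=2T$, $\tau=1/(2k)$, and $b=k\,\omega(\tau)$, so that $b\le k/2$. Take $d$ links in series with one resource each, and let $B=2$. Every connection uses one unit on each link of its route. Let $I$ be a uniformly random set of $k$ links.

One user crosses all links and has utility $x/2-x^2/8$. Each link $m$ also has a local user with utility $\tau_my-y^2/(2b)$, where $\tau_m=\tau$ for $m\in I$ and $\tau_m=0$ otherwise. Then $U=1/2+kb\tau^2/2\le1$, and the demands are

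$$x=(2-4\|\lambda\|_1)_+,\qquad y_m=b(\tau_m-\lambda_m)_+.$$

A price change of $\ell_1$-size $t$ changes each excess demand by at most $4t+b\min\{t,\tau\}$. Each of these two terms is at most $\omega(t)/2$, so the market has additive modulus $\omega$.

Define

$$p=\frac{1+b\tau}{4k+b},\qquad x^*=2-4kp,\qquad y^*=b(\tau-p).$$

Then $1/(4k)\le p\le\tau$, $x^*+y^*=1$, and $x^*=4k/(4k+b)\ge1/2$. Giving $x^*$ to the first user and $y^*$ to each local user in $I$ is feasible. Expanding the utilities about this allocation shows that every feasible $\lambda$ satisfies

$$\ell(\lambda)\ge\frac{(x-x^*)^2}8+\sum_{m\in I}\Big[p(1-x-y_m)+\frac{(y_m-y^*)^2}{2b}\Big].\tag{C.1}$$

Suppose that $\lambda$ is feasible and $\ell(\lambda)<\omega(\tau)/128$. Then $\|\lambda\|_1<1/2$, since otherwise $x=0$ and the loss is at least $1/32$.

We claim that $\lambda_m>p/2$ for all $m\in I$. Otherwise some local demand is at least $y^*+bp/2$, and feasibility forces $x\le x^*-bp/2$. With $\delta=y_m-y^*$, every bracket in (C.1) is then at least

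$$p\,(bp/2-\delta)_++\delta^2/(2b)\ge bp^2/8.$$

The loss would be at least $kbp^2/8\ge\omega(\tau)/128$, a contradiction.

Hence $I$ is contained in $\{m:\lambda_m>1/(8k)\}$, a set with fewer than $4k$ elements. A fixed output therefore succeeds with probability at most $\binom{4k}k/\binom dk\le(4k/d)^k$.

Once its random choices are fixed, the auctioneer has at most $(d+1)^T$ possible outputs. Its probability of success is at most

$$\big[(d+1)(8T/d)^2\big]^T\le2^{-T}.$$

By averaging, this bound holds for some fixed $I$. Since $\omega(\tau)\ge\omega(1/T)/4$, the theorem follows. □

## APPENDIX D

### Proof of Theorem 4.2

We build a market that hides a list of random keys and reveals at most one of them per announcement. Let $J=\lceil\log_2(T+1)\rceil$ and $q=32(J+1)$. We may take $d=4Jq$, since additional links can be left unused. Constants in $O(\cdot)$ are absolute and independent of $\theta\in(0,1/40)$, which is a sufficiently small absolute constant.

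**Keys.** Let $w$ consist of blocks $w_1,\dots,w_{2J}\in\mathbb R^q$. For $h=1,\dots,J$ and each binary string $\alpha$ of length $h-1$, draw independent uniform keys $a_\alpha,b_\alpha\in\{-1,1\}^q$. They belong to blocks $2h-1$ and $2h$, respectively. Define

$$\mathrm{List}(\alpha)=\big(a_\alpha,\ \mathrm{List}(\alpha0),\ b_\alpha,\ \mathrm{List}(\alpha1)\big),$$

where strings of length $J$ have empty lists. Number the keys $1,\dots,Q$ in the order of $\mathrm{List}(\varnothing)$. Here $Q=2^{J+1}-2\ge T+1$.

Fix smooth functions $\phi,\zeta:\mathbb R\to[0,1]$ as follows. The function $\phi$ is $0$ on $[-\frac14,\frac14]$ and $1$ outside $(-\frac12,\frac12)$. The function $\zeta$ is $1$ on $(-\infty,\frac1{20}]$ and $0$ on $[\frac1{10},\infty)$. For a key $c$ of block $j$, define its mismatch and its two *gates* by

$$\sigma_c(w)=\frac1q\sum_i\phi(w_{j,i}-c_i),\qquad\chi_c=\zeta(\sigma_c),\qquad\tilde\chi_c=\zeta(2\sigma_c).$$

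Say that $w$ *touches* $c$ if $\sigma_c(w)\le1/10$. The gates of an untouched key vanish near $w$.

For fixed $w$, each term in the sum equals one with probability at least $1/2$. By Hoeffding's inequality, $w$ touches $c$ with probability at most $e^{-q/8}$. Likewise, two given keys differ in fewer than $q/4$ places with probability at most $e^{-q/8}$. Call the keys *separated* if no pair does so, and assume this until the last step of the proof. Since $\phi(t-1)+\phi(t+1)\ge1$, a point then touches at most one key of each block.

**A convex function.** Give each block a *target*. Put $t_1=a_\varnothing$ and

$$t_{2h}=\sum_{|\alpha|=h-1}\tilde\chi_{a_\alpha}b_\alpha\quad(h\le J),\qquad t_{2h+1}=\sum_{|\alpha|=h-1}\chi_{a_\alpha}\big[(1-\chi_{b_\alpha})a_{\alpha0}+\chi_{b_\alpha}a_{\alpha1}\big]\quad(h<J).$$

Locally each sum has at most one nonzero term. Thus $\|t_j\|_\infty\le1$, the target $t_j$ depends only on blocks $j-1$ and $j-2$, and the first and second partial derivatives of its coordinates are $O(1/q)$.

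Let $H$ be smooth and convex, with $H(t)=t^2/2$ on $[-3,3]$, $|H'|\le4$, and $H''\le1$. With $\eta=\theta^{6J+1}/d^2$, define

$$f(y)=\eta\sum_{j=1}^{2J}\theta^j\sum_{i=1}^qH\big(w_{j,i}-t_{j,i}(w)\big),\qquad w_j=d\,\theta^{-2j}y_j.$$

To check convexity, differentiate along a direction $\xi$ in the variables $w$. Let $\Xi_j$ be the sum of $\xi_{j,i}^2$ over those $i$ with $|w_{j,i}|\le3/2$, and let $\Xi_0=\Xi_{-1}=0$. Only these coordinates contribute to derivatives of the mismatches. The Cauchy–Schwarz inequality gives

$$\dot t_{j,i}^{\,2}+|\ddot t_{j,i}|=O\big((\Xi_{j-1}+\Xi_{j-2})/q\big).$$

On the coordinates counted in $\Xi_j$ we have $H''=1$. The second derivative of the $j$th inner sum is therefore

$$\sum_i\big[H''\cdot(\xi_{j,i}-\dot t_{j,i})^2-H'\cdot\ddot t_{j,i}\big]\ge\tfrac12\Xi_j-O(\Xi_{j-1}+\Xi_{j-2}).$$

After weighting by $\theta^j$ and summing, the result is nonnegative for small $\theta$. So $f$ is convex.

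Its gradient $\pi=\nabla f$ satisfies

$$\pi_{j,i}=\eta d\,\theta^{-j}\big[H'(w_{j,i}-t_{j,i})+O(\theta)\big].$$

Call block $j$ *off target* if $\|w_j-t_j\|_\infty>1/4$. Then

$$\|\pi_j\|_\infty\le5\eta d\,\theta^{-j}\ \text{ always},\qquad\|\pi_j\|_\infty\ge\tfrac18\eta d\,\theta^{-j}\ \text{ if block $j$ is off target}.\tag{D.1}$$

In particular, $\|\pi\|_\infty\le1/4$. We also have $f\ge0$ and $f(0)\le1/2$. The second partial derivatives of $f$ are $O(\eta d^2\theta^{-6J})=O(\theta)$, hence at most $1/8$ in absolute value.

**The market.** Attach two links to each coordinate $(j,i)$, with prices $\lambda^+_{j,i}$ and $\lambda^-_{j,i}$, and put $y=\lambda^+-\lambda^-$. Number the links so that later blocks come first. There is one user, with one connection type per link. Each connection uses one unit of its link, and $B=2$.

Let $\kappa=0$ on $(-\infty,2]$, with $\kappa'$ rising linearly to $1/4$ on $[2,3]$ and constant afterward. Let $\Psi(t)=t$ for $t\ge-3$ and $\Psi'(t)=(t+4)_+$ for $t\le-3$. On $\mathbb R^d$, put

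$$v_0(\lambda)=f(y)+\kappa\Big(\sum_m\lambda_m\Big)-\sum_m\lambda_m,\qquad v(\lambda)=\Psi(v_0(\lambda))+\tfrac12\sum_m\min\{\lambda_m,0\}^2.$$

The partial derivatives of $v_0$ lie in $[-5/4,-1/2]$. The function $v$ is convex and continuously differentiable, with minimum $-7/2$. Define the utility

$$u(x)=\tfrac72+\min_{\lambda\in\mathbb R^d}\,[v(\lambda)+\lambda\cdot x],\qquad x\in[0,2]^d.$$

The bracket is nonincreasing in $\lambda_m$ for $\lambda_m\le-2$. When all coordinates are at least $-2$, it is nondecreasing in $\lambda_m$ beyond a fixed threshold, because $\Psi'(v_0)=0$ there. The minimum is thus attained in a fixed compact box. Hence $u$ is continuous and concave, with $u(0)=0$ and $u\le7/2+v(0)\le4$.

For any $\lambda$ we have $u(x)-\lambda\cdot x\le7/2+v(\lambda)$, with equality exactly when $x=-\nabla v(\lambda)$. If $u$ were affine on a segment, a minimizing $\lambda$ for its midpoint would give equality on the whole segment, which is impossible. So $u$ is strictly concave, and the demand at $\lambda\ge0$ is

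$$x^\pm_{j,i}=\Psi'(v_0)\,\big(1-\kappa'\mp\pi_{j,i}\big)\in[0,5/4].$$

If $\Psi'(v_0)<1$, then $\|\lambda\|_1>3$ and $\kappa'=1/4$. Consequently, in all cases,

$$\text{link }(j,i,\pm)\text{ is overloaded}\iff\kappa'(\|\lambda\|_1)\pm\pi_{j,i}<0.\tag{D.2}$$

Each demand is Lipschitz in the $\ell_1$ norm with constant $25/16+1/4+1/8\le2$. Dividing $u$ by four therefore gives a market with additive modulus $8t$. This division only rescales prices and losses, so we postpone it to the end.

CLAIM 1. *Let $|\alpha|=h-1$. If $t_{2h-1}(w)=a_\alpha$ and $w$ does not touch the last key of $\mathrm{List}(\alpha)$, then some block $j\ge2h-1$ is off target.*

Otherwise $\sigma_{a_\alpha}=0$, so $t_{2h}=b_\alpha$ and $\sigma_{b_\alpha}=0$. If $h<J$, this gives $t_{2h+1}=a_{\alpha1}$. Repeating the argument shows that the last key, $b_{\alpha1\cdots1}$, is touched.

CLAIM 2. *A feasible $\lambda$ whose $w$ does not touch key $Q$ has loss at least $\eta/8$.*

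Put the blocks on their targets one after another. This gives $y^*$ with $f(y^*)=0$ and $\|y^*\|_\infty\le1/d$. The prices $\lambda^{*\pm}=\mathbf 1/d+(\pm y^*)_+$ have sum at most $2$ and induce the demand $\mathbf 1$. For the feasible demand $x$ at $\lambda$,

$$\ell(\lambda)\ge u(\mathbf 1)-u(x)\ge\lambda^*\cdot(\mathbf 1-x)\ge\frac1d\max_m(1-x_m)\ge\frac{\|\pi\|_\infty}d.$$

Claim 1 with $\alpha=\varnothing$, together with (D.1), now gives the bound.

For $\tau\ge1$, obtain $f^\tau$ from $f$ by replacing each key numbered above $\tau$, and both of its gates, by zero. This function depends only on keys $1,\dots,\tau$, and it also satisfies (D.1). Define its labels through (D.2).

CLAIM 3. *If $w$ touches no key numbered $\tau$ or higher, then $f$ and $f^\tau$ give the same label.*

The keys $a_{\alpha0}$ and $a_{\alpha1}$ are multiplied by a gate of their immediate predecessor in the list. So is $b_\alpha$ when $|\alpha|=J-1$. If such a key is numbered above $\tau$, its coefficient vanishes near $w$.

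If all targets agree near $w$, there is nothing to prove. Otherwise, the last block whose targets do not agree near $w$ is an even block $2h$ with $h<J$. It contains a key $b_\alpha$, numbered above $\tau$, for which $\sigma_{a_\alpha}(w)\le1/20$. Thus $\chi_{a_\alpha}=1$, $\chi_{b_\alpha}=0$, and $t_{2h+1}(w)=a_{\alpha0}$. The last key of $\mathrm{List}(\alpha0)$ immediately precedes $b_\alpha$, so it is untouched. By Claim 1, some block after $2h$ is off target.

The gradients of $f$ and $f^\tau$ agree on all blocks after $2h$. By (D.1) and $\theta<1/40$, the largest entry in absolute value of each gradient lies in those blocks. So if either function overloads any link, it overloads a link of those blocks. These links come first in the numbering, and the claim follows.

**Completion of the proof.** Fix the auctioneer's random choices, and count its output as announcement $T+1$. Consider an auxiliary run in which announcement $\tau$ is answered from $f^\tau$. This run is defined whether or not the keys are separated. Its $\tau$th announcement depends only on keys $1,\dots,\tau-1$, and so is independent of the others.

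By a union bound, outside an event of probability at most $2Q^2e^{-q/8}<1/2$, the keys are separated and no announcement $\tau$ touches a key numbered $\tau$ or higher. In that case Claim 3 and induction show that the real run coincides with the auxiliary run. The output then does not touch key $Q$. By Claim 2, after utilities are divided by four, it is infeasible or has loss at least $\eta/32$.

Averaging yields a fixed choice of separated keys on which this happens with probability at least $1/2$. Finally, $d\le C\ln^2T$ and $\eta/32\ge T^{-C}$ for an absolute constant $C$. □

## REFERENCES

Anikin, A. S., A. Yu. Gornov, T. S. Zarodnyuk, A. V. Gasnikov. 2026. Greedy sign-based box splitting: Exact solvable classes, sharp thresholds and order-oracle complexity. arXiv:2609.37444.

Beck, A., A. Nedić, A. Ozdaglar, M. Teboulle. 2014. An $O(1/k)$ gradient method for network resource allocation problems. *IEEE Trans. Control Network Systems* **1**(1) 64–73.

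Bernstein, J., Y.-X. Wang, K. Azizzadenesheli, A. Anandkumar. 2018. signSGD: Compressed optimisation for non-convex problems. *Proc. 35th Internat. Conf. Machine Learning*.

Brown, G. W. 1951. Iterative solution of games by fictitious play. T. C. Koopmans, ed. *Activity Analysis of Production and Allocation*. Wiley, New York, 374–376.

Carmon, Y., J. C. Duchi, O. Hinder, A. Sidford. 2020. Lower bounds for finding stationary points I. *Math. Programming* **184** 71–120.

Chiu, D.-M., R. Jain. 1989. Analysis of the increase and decrease algorithms for congestion avoidance in computer networks. *Comput. Networks ISDN Systems* **17**(1) 1–14.

Frank, M., P. Wolfe. 1956. An algorithm for quadratic programming. *Naval Res. Logist. Quart.* **3** 95–110.

Hirsch, M. D., C. H. Papadimitriou, S. A. Vavasis. 1989. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity* **5**(4) 379–416.

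Jaggi, M. 2013. Revisiting Frank–Wolfe: Projection-free sparse convex optimization. *Proc. 30th Internat. Conf. Machine Learning*.

Kelso, A. S., V. P. Crawford. 1982. Job matching, coalition formation, and gross substitutes. *Econometrica* **50**(6) 1483–1504.

Low, S. H., D. E. Lapsley. 1999. Optimization flow control I: Basic algorithm and convergence. *IEEE/ACM Trans. Networking* **7**(6) 861–874.

Magnússon, S., C. Enyioha, N. Li, C. Fischione, V. Tarokh. 2018. Convergence of limited communication gradient methods. *IEEE Trans. Automatic Control* **63**(5) 1356–1371.

Novikoff, A. B. J. 1962. On convergence proofs on perceptrons. *Proc. Sympos. Math. Theory of Automata* **12** 615–622.

Paes Leme, R., S. C.-W. Wong. 2020. Computing Walrasian equilibria: Fast algorithms and structural properties. *Math. Programming* **179** 343–384.

Scarf, H. 1973. *The Computation of Economic Equilibria*. Yale University Press, New Haven, CT.

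Shamir, O., T. Zhang. 2013. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. *Proc. 30th Internat. Conf. Machine Learning*.

Thomas, P., D. Teneketzis, J. K. MacKie-Mason. 2002. A market-based approach to optimal resource allocation in integrated-services connection-oriented networks. *Oper. Res.* **50**(4) 603–616.

Vorontsova, E. A., A. V. Gasnikov, P. E. Dvurechensky, A. S. Ivanova, D. A. Pasechnyuk. 2021. Numerical methods for the resource allocation problem in a computer network (in Russian). arXiv:1909.13321.
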